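\documentclass[12pt]{elsarticle}
\usepackage[left=25mm, top=20mm, right=20mm, bottom=20mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newenvironment{prf}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}

\def\rea{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\calA{\mathcal{A}}
\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\calS{\mathcal{S}}
\def\calO{\mathcal{O}}
\def\fS{\mathfrak{S}}
\def\Sp{\mathrm{Sp}(2n)}
\def\fin{\hfill$\triangleleft$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{\Large On Stabilization by Signal Injection Alone: A Dynamic Earnshaw Theorem and Its Converse for Leakage-Free Magnetic Levitation Systems}
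\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signal injection makes the position of a levitated body visible in the coil currents as a virtual output, which is then demodulated and passed to a controller. This paper determines when the injected signal can stabilize the body by itself, with no measurement, no controller and no mechanical damping. We consider unsaturated, leakage-free levitation systems with any number of magnets and degrees of freedom. The air gaps are affine in the position and determine it, and the inertia and the load are constant. The magnets are fed through a \emph{given} linear, strictly passive, reciprocal circuit, which is resistive at high frequency. Suppose that the magnets can share the load and that the system does not split into independent parts. We prove that periodic voltages can stabilize a position, locally exponentially and with arbitrarily small ripple, if and only if a quality factor computed from the admittance of the circuit exceeds one. Below this threshold every waveform fails, periodic or not. In particular, circuits without capacitors never work, while one capacitor in series with one magnet can serve all the degrees of freedom. For the levitated ball we also find the sharp bound on the length of an interval of rest positions that a single waveform can capture.
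\end{abstract}

\begin{keyword}
Signal Injection; Vibrational Control; Magnetic Levitation; Electromechanical Systems.
\end{keyword}

\end{frontmatter}

%
\section{Introduction}
\label{sec1}
%

Sensorless control of electromechanical systems exploits the dependence of the inductances on the position. A probing signal added to the voltage produces a ripple in the current, whose amplitude is a function of the position. This amplitude was formalized as a \emph{virtual output} in \cite{COM}. Yi, Ortega, Siguerdidjane, Machado and Zhang \cite{YI} gave a filter that reconstructs it, and used this filter to observe the state of a magnetic levitation (MagLev) system. Related work on self-sensing bearings may be found in \cite{MAS,SCH}. These schemes dispense with the position sensor, but they need a current sensor, a demodulator and a controller.

A rudimentary version of this chain is already present in the device. The current ripple flows through the supply circuit, which filters it and returns it as a voltage. The resulting change of flux is multiplied by the probing flux, because the magnetic force is quadratic. Hence, the virtual output is demodulated and fed back even if nothing is measured, with a gain and a phase that depend on the injected waveform. It is natural to ask whether the waveform can be chosen so that this loop is stable.

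For a sinusoidal supply the question has a long history. A magnet that is part of a resonant circuit exerts a restoring force, and so escapes the static instability associated with Earnshaw's theorem \cite{EAR}. However, the force lags behind the position, and the body oscillates with growing amplitude \cite{HAG,JIN,KAP}. The remedies proposed in \cite{JIN,KAP} add electronics or mechanical dampers. The same instability occurs in optical cavities, where it has been removed with a second tone \cite{COR}; see \cite{PER} for several degrees of freedom, \cite{SLA} for the shaping of the force through the spectrum of the drive, and \cite{SEO} for a modulated drive. These works, which are the closest to ours, study particular waveforms on suitably tuned hardware. To the best of our knowledge, it has not been determined which devices can be stabilized by \emph{some} waveform.

Our main result, Proposition \ref{pro_main}, settles this question for the standard leakage-free model of MagLev systems, under Assumptions \ref{ass1}--\ref{ass3} below. Let $L(q)$ be the inductance matrix at the position $q$, and let $Y(s)$ be the admittance of the supply circuit, including the resistance of the windings. Then $q$ is stabilizable by signal injection, in the local sense of Definition \ref{def1}, if and only if the inequality
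$$
\omega \im Y(\ii\omega) \preceq L^{-1}(q)
$$
fails at some frequency. The circuit is given, and it need not have a sharp resonance. For one coil in series with a resistor and a capacitor, the condition says that the usual quality factor $\sqrt{L/C}/R$ exceeds one. With several magnets it is enough that the inequality fails in one direction, even if no mixture of steady tones gives a restoring force in all directions.

The proof rests on three observations. First, the model is quadratic, so the difference of two solutions obeys a linear equation. For this equation the inequality above yields a growth estimate in which the waveform does not appear. We refer to this estimate as a dynamic Earnshaw theorem. Second, if the inequality fails, weak bursts of tones can steer any \emph{one} solution of the averaged variational equation. A theorem on semigroups in simple Lie groups then shows that they can steer \emph{all} solutions at once. Third, a burst that damps the motion also distorts it, but the loss of damping incurred in undoing the distortion is only logarithmic in the strength of the burst. Stabilization by alternating forces is, of course, the idea behind strong focusing \cite{COU} and vibrational control \cite{MEE}.

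Section \ref{sec2} presents the model and the tools. The dynamic Earnshaw theorem is proved in Section \ref{sec3}, and its converse in Section \ref{sec4}. Section \ref{sec5} treats a rigid body with a single capacitor, and then the levitated ball of \cite{YI}, for which a sharp non-local result is obtained. Open questions are collected in Section \ref{sec6}.
\\ \ \\
\textbf{Notation.} $\ii$ is the imaginary unit, $(\cdot)^*$ is the conjugate transpose, and $\re$, $\im$ act entrywise. The entrywise product of vectors is $a\circ b$, and $\mathbf{e}_j$ is the $j$th unit vector. We write $|v|_M^2:=v^\top Mv$, and use $\preceq$ for the order of Hermitian matrices. $W[v]$ is the response of the transfer matrix $W(s)$ to the signal $v$, with zero initial state. $\Sp$ is the group of real symplectic $2n\times 2n$ matrices.

%
\section{Preliminaries}
\label{sec2}
%

\subsection{Model of the system and problem formulation}

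Consider a body with position $q\in\rea^n$, held by $m$ electromagnets with fluxes $\lambda\in\rea^m$ and currents $y\in\rea^m$. If leakage, fringing and saturation are neglected, the reluctance of each magnet is affine in its air gap. Taking the gaps to be affine in $q$, we have
$$
\Gamma(q):=L^{-1}(q)=\Gamma_c+\diag(Dq),
$$
where $\Gamma_c$ is symmetric and $D\in\rea^{m\times n}$ has rows $d_j^\top$. Positions range over an open convex set $\mathcal{Q}$ on which $\Gamma(q)\succ0$. Voltage sources $u\in\rea^m$ feed the magnets through a linear circuit with state $z$. The dynamics is
\begin{equation}
\label{sys}
\begin{aligned}
\dot\lambda&=u-Ry-C_zz, &\qquad y&=\Gamma(q)\lambda,\\
\dot z&=A_zz+B_zy, & M\ddot q&=f-\tfrac12D^\top(\lambda\circ\lambda),
\end{aligned}
\end{equation}
with constant inertia $M\succ0$ and constant load $f$. The virtual output of \cite{COM,YI}, for injection along a vector $\mathfrak b$, is $\Gamma(q)\mathfrak b$. The impedance and the admittance of the circuit are
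$$
Z(s):=R+C_z(sI-A_z)^{-1}B_z,\qquad Y(s):=Z^{-1}(s).
$$

\begin{assumption}\rm\label{ass1}
The matrix $D$ has rank $n$ and no zero row, and $f=\frac12D^\top P$ for some $P\in\rea^m$ with positive entries. \fin
\end{assumption}

\begin{assumption}\rm\label{ass2}
The realization of $Z$ is minimal, $Z=Z^\top$, and there is $r>0$ such that $Z$ is analytic and satisfies $Z(s)+Z(s)^*\succeq 2rI$ for $\re s>0$. \fin
\end{assumption}

\begin{assumption}\rm\label{ass3}
Join two magnets $j\ne k$ by an edge if $(\Gamma_c)_{jk}\neq0$, or $Z_{jk}\not\equiv0$, or $d_j^\top M^{-1}d_k\neq0$. The resulting graph is connected. \fin
\end{assumption}

The first assumption says that the gaps determine the position, and that the magnets can carry the load with all of them pulling. The second one holds for resistive windings in series with any network of resistors, inductors, capacitors and transformers whose impedance is proper. The third one is only a normalization. If it fails, the spaces $\mathrm{span}\{M^{-1}d_j\}$ of the different components are $M$-orthogonal, and \eqref{sys} splits into independent systems, which can be treated separately.

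Throughout the paper $u$ is a function of time only.

\begin{definition}\rm\label{def1}
The position $q_\star\in\mathcal Q$ is \emph{stabilizable by signal injection} if there are $T>0$, $\rho<1$ and a sequence of smooth $T$-periodic inputs, with corresponding $T$-periodic solutions of \eqref{sys}, such that
\begin{itemize}
\item the fluxes are uniformly bounded, and $(q,\dot q)\to(q_\star,0)$ uniformly along the sequence;
\item all Floquet multipliers of these solutions have modulus at most $\rho$. \fin
\end{itemize}
\end{definition}

In particular, each of these solutions is locally exponentially stable. To state our criterion, define the real symmetric matrix
$$
\Xi(\omega):=\omega\im Y(\ii\omega),
$$
and the \emph{quality factor}
\begin{equation}
\label{Q}
Q(q):=\min\big\{c\ge0 \;\big|\; \Xi(\omega)\preceq c^2\,\Gamma(q)\ \text{ for all }\omega\in\rea\big\}.
\end{equation}
It is well defined by Lemma \ref{lem1} below. For $m=1$ and $Z=R+\frac1{Cs}$ we get
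\begin{equation}
\label{rlc}
\Xi(\omega)=\frac{\omega^2C}{1+\omega^2R^2C^2},\qquad Q^2(q)=\frac{L(q)}{R^2C}.
\end{equation}

\subsection{The incremental model}

Given continuous signals $\hat q(t)$ and $\hat\lambda(t)$, consider the linear system
\begin{equation}
\label{inc}
\dot\chi=\calA(\hat q)\chi+\calB\diag(\hat\lambda)D\xi,\qquad
M\ddot\xi=D^\top\diag(\hat\lambda)\,\calC\chi,
\end{equation}
where $\xi\in\rea^n$, $\chi=\col(\tilde\lambda,\tilde z)$ and
$$
\calA(q):=\begin{bmatrix}-R\Gamma(q)&-C_z\\ B_z\Gamma(q)&A_z\end{bmatrix},\qquad
\calB:=\begin{bmatrix}-R\\ B_z\end{bmatrix},\qquad
\calC:=\begin{bmatrix}-I&0\end{bmatrix}.
$$

\begin{fact}\rm\label{fact1}
The variational equation of \eqref{sys} along a solution is \eqref{inc} with $(\hat q,\hat\lambda)=(q,\lambda)$. The difference of two solutions with the same input also satisfies \eqref{inc}, with $(\hat q,\hat\lambda)$ equal to their midpoint. \fin
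\end{fact}

The second statement follows from the identity $a_1b_1-a_2b_2=\frac{a_1+a_2}{2}(b_1-b_2)+\frac{b_1+b_2}{2}(a_1-a_2)$. Observe that the signal $\diag(\hat\lambda)D\xi$, which drives the circuit in \eqref{inc}, is the increment of the virtual output for $\mathfrak b=\hat\lambda$.

\begin{lemma}\rm\label{lem1}
Let Assumption \ref{ass2} hold and fix $q\in\mathcal Q$.
\begin{itemize}
\item[(i)] $R\succ0$, and $W(s):=s[Y(s)-R^{-1}]$ is proper and stable. The Hermitian part of $W(\ii\omega)$ is $-\Xi(\omega)$. In particular, $\Xi$ is bounded.
\item[(ii)] $\calA(q)$ is Hurwitz, and
\begin{equation}
\label{G}
G(s):=\calC[sI-\calA(q)]^{-1}\calB=[\Gamma(q)+sY(s)]^{-1}.
\end{equation}
\item[(iii)] The symmetric matrix $G_r(\omega):=\re G(\ii\omega)$ satisfies $G_r(0)\succ0$. Moreover, $Q(q)>1$ if and only if $G_r(\omega)\not\succeq0$ for some $\omega>0$. \fin
\end{itemize}
\end{lemma}

\begin{prf}
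Letting $s\to+\infty$ in Assumption \ref{ass2} gives $R\succeq rI$. The assumption also gives $\|Y(s)\|\le1/r$ for $\re s>0$, so $Y$ is stable. Since $Y=Y^\top$ and $Y(\infty)=R^{-1}$, claim (i) follows.

With $q$ frozen, the electrical equations in \eqref{sys} realize the transfer matrix $[sL(q)+Z(s)]^{-1}$ from $u$ to $y$, with state matrix $\calA(q)$. The realization is controllable, because $\lambda$ is fully actuated and $(A_z,B_z)$ is controllable. It is observable, because $u\equiv y\equiv0$ implies $\lambda\equiv0$ and $C_zz\equiv0$, whence $z\equiv0$. The transfer matrix is bounded by $1/r$ for $\re s>0$, so $\calA(q)$ is Hurwitz. Next, if $\dot\chi=\calA(q)\chi+\calB w$ with zero initial state, then $s\tilde\lambda=-Z(\Gamma\tilde\lambda+w)$. This is \eqref{G}.

Finally, $G(0)=L(q)$. Since $G$ is symmetric,
$$
G_r(\omega)=\tfrac12[G(\ii\omega)+G(\ii\omega)^*]=G(\ii\omega)^*\,[\Gamma(q)-\Xi(\omega)]\,G(\ii\omega).
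$$
The matrix $G(\ii\omega)$ is invertible by \eqref{G}, and $\Xi$ is even. This proves (iii).
\end{prf}

\subsection{Semigroups of symplectic matrices}

San Martin and Tonelli proved that, in a connected, non-compact, simple Lie group with finite center, no proper subsemigroup with non-empty interior acts transitively on the quotient by a proper parabolic subgroup \cite{SAN,SANTON}. We need the case of $\Sp$ acting on the projective space of $\rea^{2n}$, in the following form.

\begin{proposition}\rm\label{pro_smt}\cite{SAN,SANTON}
Let $\fS\subset\Sp$ be closed under products and have non-empty interior in $\Sp$. If $\fS x=\rea^{2n}\setminus\{0\}$ for every $x\neq0$, then $\fS=\Sp$. \fin
\end{proposition}

%
\section{A Dynamic Earnshaw Theorem}
\label{sec3}
%

In this section we derive the obstruction to stabilization. Only Assumption \ref{ass2} is used.

\subsection{An inequality that holds for all waveforms}

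\begin{lemma}\rm\label{lem2}
Let $\Gamma_0$ be a constant symmetric matrix with $\Gamma_0\succeq\Xi(\omega)$ for all $\omega$. Every solution of \eqref{inc} with $\chi(0)=0$ satisfies
\begin{equation}
\label{vir}
\Big[\xi^\top M\dot\xi\Big]_0^t\;\ge\;\int_0^t|\dot\xi|_M^2\,dt'+\int_0^t\tilde\lambda^\top[\Gamma(\hat q)-\Gamma_0]\tilde\lambda\,dt',\qquad t\ge0.
\end{equation}
\fin
\end{lemma}

\begin{prf}
Define $\tilde y:=\Gamma(\hat q)\tilde\lambda+\diag(\hat\lambda)D\xi$. The second equation in \eqref{inc} gives
\begin{equation}
\label{key}
\xi^\top M\ddot\xi=-\tilde\lambda^\top\diag(\hat\lambda)D\xi=\tilde\lambda^\top\Gamma(\hat q)\tilde\lambda-\tilde\lambda^\top\tilde y .
\end{equation}
The first one reads $\dot{\tilde\lambda}=-Z[\tilde y]$. Since $\tilde\lambda(0)=0$, it follows that $-\tilde y=R^{-1}\dot{\tilde\lambda}+W[\tilde\lambda]$. Hence,
$$
\int_0^t\tilde\lambda^\top(\Gamma_0\tilde\lambda-\tilde y)\,dt'
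=\tfrac12|\tilde\lambda(t)|^2_{R^{-1}}+\int_0^t\tilde\lambda^\top\big(\Gamma_0\tilde\lambda+W[\tilde\lambda]\big)\,dt'.
$$
Let $\Lambda$ be the Fourier transform of $\tilde\lambda$ truncated to $[0,t]$. By causality, Parseval's identity and Lemma \ref{lem1}(i), the last integral equals $\frac1{2\pi}\int\Lambda^*(\Gamma_0-\Xi)\Lambda\,d\omega\ge0$. Integrating \eqref{key} by parts we obtain \eqref{vir}.
\end{prf}

\subsection{Instability}

\begin{proposition}\rm\label{pro_ear}
Consider \eqref{sys} under Assumption \ref{ass2}, with an arbitrary locally integrable input. Let $\Gamma_0\succeq\Xi(\omega)$ for all $\omega$, and define
$$
\mathcal E:=\{q\in\mathcal Q\;|\;\Gamma(q)\succeq\Gamma_0\}.
$$
If the initial conditions of two solutions differ only in the velocity, then
\begin{equation}
\label{sep}
|q_1(t)-q_2(t)|_M\;\ge\;t\,|\dot q_1(0)-\dot q_2(0)|_M
\end{equation}
as long as both positions remain in $\mathcal E$. Consequently, no solution whose position stays in a compact subset of the interior of $\mathcal E$ is Lyapunov stable. If $Q(q_\star)<1$, the choice $\Gamma_0=Q^2(q_\star)\Gamma(q_\star)$ makes $\mathcal E$ a neighborhood of $q_\star$. \fin
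\end{proposition}

\begin{prf}
Put $\xi:=q_1-q_2$. Since $\mathcal E$ is convex, it contains the midpoint. By Fact \ref{fact1}, Lemma \ref{lem2} and the Cauchy--Schwarz inequality,
$$
\frac12\frac{d}{dt}|\xi|_M^2\ge\int_0^t|\dot\xi|_M^2\,dt'\ge\frac1t|\xi|_M^2 .
$$
Thus $|\xi|_M^2/t^2$ is non-decreasing, and its limit at $t=0$ is $|\dot\xi(0)|_M^2$. This is \eqref{sep}. The other claims follow immediately.
\end{prf}

\subsection{Discussion}

\noindent{\bf R1} Inequality \eqref{sep} says that, in $\mathcal E$, solutions separate at least as fast as in free flight. The amplitude and the spectrum of the input are unrestricted, and no averaging is involved. The quadratic form $\xi^\top M\dot\xi$ is a classical tool of hyperbolic dynamics \cite{WOJ}. What is specific to our problem is that the waveform cancels in \eqref{key}.

\noindent{\bf R2} If the circuit has no capacitors, then $\im Z(\ii\omega)\succeq0$ for $\omega>0$. Hence $\im Y=-Y^*(\im Z)Y\preceq0$, and we may take $\Gamma_0=0$ and $\mathcal E=\mathcal Q$. Such a system cannot be stabilized anywhere without feedback.

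\noindent{\bf R3} Proposition \ref{pro_ear} extends to many models with saturation or leakage. Let $y=\nabla_\lambda U$ and $M\ddot q=-\nabla_qU$, where $U(\lambda,q)-\frac12\lambda^\top\Gamma_0\lambda$ is convex in $\lambda$ and concave in $q$ on a convex set of positions $\mathcal E$. For the difference of two solutions, monotonicity of the saddle gradient gives $\xi^\top M\ddot\xi\ge\tilde\lambda^\top(\Gamma_0\tilde\lambda-\tilde y)$. This replaces \eqref{key}, and the rest of the argument is unchanged.

%
\section{A Necessary and Sufficient Condition for Stabilization}
\label{sec4}
%

We now show that there is no other obstruction. Assumptions \ref{ass1}--\ref{ass3} are in force, $q_\star$ is fixed, and $\calA$ and $G$ are evaluated at $q_\star$. Replacing $q$ by $M^{1/2}q$, we take $M=I$. The flux will be the sum of a fast carrier, which holds the load, and a weak signal $\bar\lambda$, which provides stability. The first three subsections construct $\bar\lambda$.

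\subsection{A slow model for bursts of tones}

Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\int_0^1\psi^2=1$. A \emph{burst} is a triple $(\omega,a,h)$, with frequency $\omega>0$, amplitude $a\in\rea^m$ and duration $h>0$. A \emph{program} $\pi$ is a finite list of bursts, executed one after the other in a slow time $\tau\in[0,\tau_\pi]$. On the interval $[\tau_0,\tau_0+h]$ occupied by a burst we set
\begin{equation}
\label{burst}
\alpha(\tau):=\psi\Big(\frac{\tau-\tau_0}{h}\Big)a,\qquad
\bar\lambda(t):=\sqrt2\,\varepsilon\,\alpha(\varepsilon t)\cos\omega t,
\end{equation}
where $\varepsilon>0$ is small. Define
$$
S(\omega,a):=D^\top\diag(a)\,G_r(\omega)\diag(a)D,\qquad
F:=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad
K_S:=\begin{bmatrix}0&0\\S&0\end{bmatrix}.
$$
Let $\Phi(\pi)$ be the transition matrix over $[0,\tau_\pi]$ of
\begin{equation}
\label{slow}
\frac{dx}{d\tau}=\big(F+K_{S(\omega,\alpha(\tau))}\big)x .
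\end{equation}
Since $S$ is symmetric, $\Phi(\pi)\in\Sp$. Damping appears at the next order in $\varepsilon$.

\begin{lemma}\rm\label{lem3}
To each program one can associate a matrix $\Theta(\pi)$ with the following properties.
\begin{itemize}
\item[(i)] Consider \eqref{inc} with $(\hat q,\hat\lambda)=(q_\star,\bar\lambda)$, and put $x:=\col(\xi,\dot\xi/\varepsilon)$, $\zeta:=\chi/\varepsilon$ and $T:=\tau_\pi/\varepsilon$. For fixed $\pi$ and $\varepsilon\to0$,
\begin{equation}
\label{exp}
\begin{aligned}
x(T)&=\Phi(\pi)[I+\varepsilon\Theta(\pi)]x(0)+\calO(\varepsilon^2)|x(0)|+\calO(\varepsilon)|\zeta(0)|,\\
\zeta(T)&=\calO(\varepsilon^2)\big(|x(0)|+|\zeta(0)|\big).
\end{aligned}
\end{equation}
\item[(ii)] If $\pi$ consists of $\pi_1$ followed by $\pi_2$, then
\begin{equation}
\label{cat}
\Phi(\pi)=\Phi(\pi_2)\Phi(\pi_1),\qquad
\Theta(\pi)=\Theta(\pi_1)+\Phi(\pi_1)^{-1}\Theta(\pi_2)\Phi(\pi_1).
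\end{equation}
\item[(iii)] For a single burst, with $G':=dG/ds$,
\begin{equation}
\label{trace}
\tr\Theta=h\tr\big\{D^\top\diag(a)\re G'(\ii\omega)\diag(a)D\big\}.
\end{equation}
\end{itemize}
\fin
\end{lemma}

\begin{prf}
Let $\eta:=\dot\xi/\varepsilon$, $E(\tau):=\diag(\alpha(\tau))D$ and $J(t,\tau):=\sqrt2\cos(\omega t)E(\tau)$. With $\tau=\varepsilon t$, the system is
$$
\dot\xi=\varepsilon\eta,\qquad\dot\eta=\varepsilon J^\top\calC\zeta,\qquad\dot\zeta=\calA\zeta+\calB J\xi .
$$
Define the functions of $(t,\tau)$
$$
V_0:=\sqrt2\re\big[(\ii\omega I-\calA)^{-1}e^{\ii\omega t}\big]\calB E,\qquad
V_1:=-\sqrt2\re\big[(\ii\omega I-\calA)^{-2}e^{\ii\omega t}\big]\calB E .
$$
They satisfy $\partial_tV_0=\calA V_0+\calB J$ and $\partial_tV_1=\calA V_1-V_0$. The means in $t$ of $J^\top\calC V_0$ and $J^\top\calC V_1$ are $S:=S(\omega,\alpha(\tau))$ and $E^\top\re G'(\ii\omega)E$, respectively. Let $V_2(t,\tau)$ be the zero-mean primitive in $t$ of $J^\top\calC V_0-S$. Introduce
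$$
\bar x:=\col(\xi,\ \eta-\varepsilon V_2\xi),\qquad
\bar\zeta:=\zeta-V_0\xi-\varepsilon\big(V_1\eta+\partial_\tau V_1\,\xi\big).
$$
This change of variables is the identity near both ends of each burst, where $E=0$. Differentiation gives
$$
\begin{aligned}
\frac{d\bar\zeta}{dt}&=\calA\bar\zeta+\calO(\varepsilon^2)\big(|\bar x|+|\bar\zeta|\big),\\
\frac{d\bar x}{d\tau}&=\Big[F+K_S+\varepsilon N\Big(\frac\tau\varepsilon,\tau\Big)\Big]\bar x+\calO(\varepsilon^2)|\bar x|+\calO(1)|\bar\zeta|,
\end{aligned}
$$
where
$$
N:=\begin{bmatrix}V_2&0\\ J^\top\calC\,\partial_\tau V_1-\partial_\tau V_2&\ J^\top\calC V_1-V_2\end{bmatrix}.
$$
Since $\calA$ is Hurwitz, there are $c_1,c_2>0$ such that, for small $\varepsilon$,
$$
|\bar\zeta(t)|\le c_1e^{-c_2t}|\zeta(0)|+c_1\varepsilon^2\sup_{[0,t]}|\bar x| .
$$
By Gronwall's inequality, $\sup_{[0,T]}|\bar x|=\calO(|x(0)|+\varepsilon|\zeta(0)|)$. This proves the second line of \eqref{exp}. It also shows that $\int_0^{\tau_\pi}|\bar\zeta|\,d\tau=\calO(\varepsilon^2)|x(0)|+\calO(\varepsilon)|\zeta(0)|$.

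Let $\Phi_\tau$ be the transition matrix of \eqref{slow} over $[0,\tau]$, let $\bar N(\tau)$ be the mean of $N$ in $t$, and set
$$
\Theta(\pi):=\int_0^{\tau_\pi}\Phi_\tau^{-1}\bar N(\tau)\Phi_\tau\,d\tau .
$$
An integration by parts shows that replacing $\bar N(\tau)$ by $N(\tau/\varepsilon,\tau)$ changes this integral by $\calO(\varepsilon)$. The first line of \eqref{exp} now follows from the variation of constants formula. On each burst $\bar N$ depends only on that burst, which gives (ii). Claim (iii) holds because $V_2$ has zero mean and $\int\psi^2=1$.
\end{prf}

\subsection{Controllability of the slow model}

Let $\calS$ be the convex cone generated by the matrices $S(\omega,a)$. The hypothesis $Q(q_\star)>1$ enters only through the next lemma.

\begin{lemma}\rm\label{lem4}
If $Q(q_\star)>1$, there is an index $j_0$ such that $\rea d_{j_0}\subset\calS\xi$ for every $\xi$ for which $D\xi$ has no zero entry. \fin
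\end{lemma}

\begin{prf}
Consider the graph with an edge between $j$ and $k$ if $(G_r)_{jk}\not\equiv0$. By Lemma \ref{lem1}(iii), it has a connected component $\mathcal I$ such that the corresponding diagonal block $H(\omega)$ of $G_r(\omega)$ has a negative eigenvalue at some $\omega>0$. We claim that the vectors $b\circ H(\omega)b$, with $b\in\rea^{\mathcal I}$ and $\omega>0$, generate $\rea^{\mathcal I}$ as a convex cone.

If not, they lie in a half-space. Thus there is a diagonal matrix $\Pi=\diag(p)\neq0$ with
\begin{equation}
\label{mult}
\Pi H(\omega)+H(\omega)\Pi\succeq0\qquad\text{for all }\omega>0 .
\end{equation}
Since $H(0)\succ0$, the diagonal entries of \eqref{mult} give $p_j\ge0$. If $p_k=0$, the $k$th diagonal entry of \eqref{mult} vanishes, and so does its $k$th row. Then $p_jH_{jk}\equiv0$ for all $j$, so $p$ also vanishes at the neighbors of $k$. As $\mathcal I$ is connected and $p\ne0$, we conclude that $\Pi\succ0$. But if $H(\omega)b=\mu b$ with $\mu<0$ and $b\neq0$, then \eqref{mult} gives $2\mu\, b^\top\Pi b\ge0$, which is a contradiction. The claim is proved.

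Given $b$, take $a_j:=b_j/(d_j^\top\xi)$ for $j\in\mathcal I$, and $a_j:=0$ otherwise. Then
$$
S(\omega,a)\xi=\sum_{j\in\mathcal I}\frac{[b\circ H(\omega)b]_j}{d_j^\top\xi}\,d_j .
$$
By the claim, the lemma holds with any $j_0\in\mathcal I$.
\end{prf}

\begin{lemma}\rm\label{lem5}
If $Q(q_\star)>1$, then every element of $\Sp$ equals $\Phi(\pi)$ for some program $\pi$. On any compact subset of $\Sp$, the programs can be chosen with $\tr\Theta(\pi)$ bounded. \fin
\end{lemma}

\begin{prf}
Let $\fS$ be the semigroup of all matrices $\Phi(\pi)$. A burst with $a=0$ gives the \emph{flight} $I+hF$. As $h\to0$, the transition matrix of the burst $(\omega,a/\sqrt h,h)$ tends to the \emph{kick} $I+K_{S(\omega,a)}$. Therefore, the closure of $\fS$ contains the semigroup $\fS_0$ generated by the matrices
$$
e^{tX}=I+tX,\qquad t\ge0,\quad X\in\mathcal X:=\{F\}\cup\{K_S\,|\,S\in\calS\}.
$$
We write points of $\rea^{2n}$ as $x=(\xi,\eta)$.

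\emph{Step 1: the family $\mathcal X$ is irreducible.} The linear span of $\calS$ contains $d_jd_j^\top$ for every $j$, as is seen by taking $a=\mathbf e_j$ and $\omega$ small. Taking $a=\mathbf e_j+\mathbf e_k$, it also contains $d_jd_k^\top+d_kd_j^\top$ whenever $(G_r)_{jk}\not\equiv0$. The latter condition is equivalent to $G_{jk}\not\equiv0$, because $G$ is stable and strictly proper.

Let $\mathcal L\ne\{0\}$ be a subspace invariant under $\mathcal X$. Applying $F$ if necessary, we find in $\mathcal L$ a point with $\xi\neq0$. Then $d_j^\top\xi\neq0$ for some $j$, so that $(0,d_j)\in\mathcal L$. Whenever $(0,d_j)\in\mathcal L$, we also have $(d_j,0)\in\mathcal L$. Applying the matrices found above, we get $(0,d_k)\in\mathcal L$ if $d_j^\top d_k\neq0$ or $G_{jk}\not\equiv0$.

Now, if $G$ is block diagonal for some partition of the magnets, then so is $\Gamma(q_\star)+sY(s)$. Setting $s=0$, we see that $\Gamma_c$ is block diagonal, and hence so are $Y$ and $Z$. Thus, by Assumption \ref{ass3}, the implication above reaches every $k$. Since $D$ has rank $n$, we obtain $\mathcal L=\rea^{2n}$.

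\emph{Step 2: $\fS_0x_0$ is dense for every $x_0\neq0$.} Call $x$ \emph{regular} if $D\xi$ has no zero entry. The span of $\fS_0x_0$ is invariant under $\mathcal X$, so it is $\rea^{2n}$. Hence, for each $j$, some product of factors $I+tX$ maps $x_0$ to a point with $d_j^\top\xi\neq0$. Concatenate these $m$ products and regard all their parameters $t$ as variables. Each $d_j^\top\xi$ is then a non-zero polynomial. It follows that $\fS_0x_0$ contains regular points. Let $\mathcal R$ be the closure of the set of these points.

Kicks preserve regularity, and a flight from a regular point is regular for all but finitely many $t$. Thus $\mathcal R$ is invariant under $\fS_0$. Consider the subspace
$$
\mathcal L:=\{v\in\rea^{2n}\;|\;\mathcal R+\rea v\subset\mathcal R\}.
$$
By Lemma \ref{lem4}, it contains $(0,d_{j_0})$. For $x\in\mathcal R$, $v\in\mathcal L$, $X\in\mathcal X$, $c\in\rea$ and $t>0$ we have
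$$
x+tXx+cXv=(I+tX)\Big(x+\frac ctv\Big)-\frac ctv\in\mathcal R .
$$
Letting $t\to0$, in the spirit of the extension technique of \cite{JUR}, gives $Xv\in\mathcal L$. By Step 1, $\mathcal L=\rea^{2n}$, and therefore $\mathcal R=\rea^{2n}$.

\emph{Step 3: $\fS$ has non-empty interior.} Let $\mathfrak g$ be the Lie algebra generated by $\mathcal X$, and let $\mathbb J$ be the standard symplectic matrix. For $v=(0,d_1)$, the matrix $vv^\top\mathbb J$ equals $\pm K_{d_1d_1^\top}$, so it lies in $\mathfrak g$. Conjugation by $\Psi\in\fS_0$ preserves $\mathfrak g$, and maps $vv^\top\mathbb J$ to $(\Psi v)(\Psi v)^\top\mathbb J$. By Step 2, $\mathfrak g$ contains $ww^\top\mathbb J$ for all $w$. Hence it is the whole Lie algebra of $\Sp$.

We now use Krener's argument \cite{KRE}. The transition matrix of a burst is a smooth function of $h$, equal to $I+h(F+K_{S(\omega,a)})+\calO(h^2)$. Consider programs of $l$ bursts with fixed frequencies and amplitudes, for which $(h_1,\dots,h_l)\mapsto\Phi(\pi)$ is an embedding on some non-empty, bounded, open set of positive durations. Choose one with $l$ maximal. Each vector field $\Psi\mapsto(F+K_{S(\omega,a)})\Psi$ is tangent to its image, since otherwise appending a short burst would increase $l$. The Lie brackets of these fields are then tangent as well. Thus the image is an open subset $\mathcal U$ of $\Sp$. By \eqref{cat} and \eqref{trace}, $\tr\Theta$ is bounded on these programs.

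\emph{Step 4: conclusion.} Let $x,x'\neq0$. By Step 2, $\fS x$ is dense, so it meets the open set $\mathcal U^{-1}x'$. Hence $x'\in\fS x$, and Proposition \ref{pro_smt} gives $\fS=\Sp$. Finally, a compact set is covered by finitely many sets $\Phi(\pi_i)\,\mathcal U$, and $\tr\Theta$ is additive by \eqref{cat}.
\end{prf}

\subsection{Generation of damping}

\begin{lemma}\rm\label{lem6}
If $Q(q_\star)>1$, there is a program with $\Phi(\pi)=I$ and $\Theta(\pi)+\Theta(\pi)^\top\prec0$. \fin
\end{lemma}

\begin{prf}
Every $\Psi\in\Sp$ has a polar decomposition $\Psi=Oe^X$, with $O$ orthogonal and symplectic, $X$ symmetric and Hamiltonian, and $\|X\|=\log\|\Psi\|$. Thus $\Psi$ is a product of at most $2+\log\|\Psi\|$ symplectic matrices of norm at most $e$. By Lemma \ref{lem5}, $\Psi=\Phi(\pi)$ for a program with
\begin{equation}
\label{log}
\tr\Theta(\pi)\le c_0\,(2+\log\|\Psi\|),
\end{equation}
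where $c_0$ does not depend on $\Psi$.

The function $\im G_{11}(\ii\omega)$ vanishes at $\omega=0$. It is negative for large $\omega$, since $sG(s)\to R$. Its derivative $\re G_{11}'(\ii\omega)$ is therefore negative at some $\omega_0>0$. By \eqref{trace}, the burst $(\omega_0,\sqrt{\sigma/h}\,\mathbf e_1,h)$ has $\tr\Theta=-\gamma\sigma$, with $\gamma>0$ independent of $\sigma>0$ and $h$. For small $h$ its transition matrix is close to a kick, so this matrix and its inverse have norm at most $2+\sigma\|S(\omega_0,\mathbf e_1)\|$. Append to the burst a program that realizes the inverse and satisfies \eqref{log}. The resulting program $\pi_0$ has $\Phi(\pi_0)=I$ and
$$
\tr\Theta(\pi_0)\le-\gamma\sigma+\calO(\log\sigma).
$$
Fix $\sigma$ so large that this trace is negative.

It remains to distribute the damping among all directions. We average over a finite group, as is done in dynamical decoupling \cite{VIO}. Let $\mathcal W\subset\Sp$ be the finite orthogonal group generated by the permutations of the planes $(\xi_i,\eta_i)$ and the quarter turns in each of them. It acts irreducibly on $\rea^{2n}$. For each $O\in\mathcal W$ in turn, execute a fixed program realizing $O$, then $l$ copies of $\pi_0$, and then a fixed program realizing $O^{-1}$. By \eqref{cat}, the complete program has $\Phi=I$ and
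$$
\Theta=l\sum_{O\in\mathcal W}O^\top\Theta(\pi_0)\,O+\Theta_1,
$$
with $\Theta_1$ independent of $l$. The symmetric part of the sum commutes with $\mathcal W$, so it is a multiple of the identity, and its trace is negative. Taking $l$ large completes the proof.
\end{prf}

\subsection{Main result}

\begin{proposition}\rm\label{pro_main}
Consider the system \eqref{sys} under Assumptions \ref{ass1}--\ref{ass3}. A position $q_\star\in\mathcal Q$ is stabilizable by signal injection if and only if
$$
Q(q_\star)>1 .
$$
\fin
\end{proposition}

\begin{prf}
\emph{Sufficiency.} Take the program of Lemma \ref{lem6} and the signal $\bar\lambda$ in \eqref{burst}. There is $c>0$ such that $\|I+\varepsilon\Theta\|\le1-c\varepsilon$ for small $\varepsilon$. By \eqref{exp}, we can fix $\varepsilon$ so small that the transition matrix over $[0,T]$ of \eqref{inc}, with $(\hat q,\hat\lambda)=(q_\star,\bar\lambda)$, is a strict contraction in the norm $|x|+|\zeta|$. We can also ensure that $\bar\lambda_j^2<P_j$ for all $j$ and $t$.

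Extend $\bar\lambda$ by zero and, if necessary, increase $T$ slightly, so that $-1$ is not an eigenvalue of $e^{A_zT}$ and the contraction is preserved. Then continue $\bar\lambda$ from $[0,T]$ by the rule $\bar\lambda(t+T)=-\bar\lambda(t)$. Changing the sign of $\hat\lambda$ in \eqref{inc} amounts to changing the sign of $\chi$. Hence the transition matrix $\Psi_\infty$ over $[0,2T]$ is also a strict contraction.

We now add the carrier. For odd integers $\nu$, let $\Omega_\nu$ be $\nu$ times the angular frequency of period $2T$, and define
$$
\lambda_j^\nu(t):=\kappa_j^\nu\Big[\bar\lambda_j(t)+\sqrt{2\big(P_j-\bar\lambda_j^2(t)\big)}\,\cos\Omega_\nu t\Big],
$$
where the constant $\kappa_j^\nu>0$ makes the mean of $(\lambda_j^\nu)^2$ equal to $P_j$. The square of the bracket is $P_j$ plus terms whose primitives are $\calO(1/\nu)$ on $[0,T]$. Hence $\kappa_j^\nu=1+\calO(1/\nu)$. By Assumption \ref{ass1}, the mechanical equation is
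$$
M\ddot q=\tfrac12D^\top(P-\lambda^\nu\circ\lambda^\nu).
$$
Its right-hand side is $T$-periodic, with zero mean and primitive $\calO(1/\nu)$. So there is a $T$-periodic solution $q^\nu$ with mean $q_\star$, and $(q^\nu,\dot q^\nu)=(q_\star,0)+\calO(1/\nu)$.

The current $y^\nu:=\Gamma(q^\nu)\lambda^\nu$ changes sign under a shift by $T$. By the choice of $T$, the equation $\dot z=A_zz+B_zy^\nu$ has a solution $z^\nu$ with the same property. We have obtained an exact $2T$-periodic solution of \eqref{sys}, for the smooth input
$$
u^\nu:=\dot\lambda^\nu+Ry^\nu+C_zz^\nu .
$$
Its variational equation is \eqref{inc} with $(\hat q,\hat\lambda)=(q^\nu,\lambda^\nu)$. The coefficients are uniformly bounded and are affine in $(q^\nu,\lambda^\nu)$. Their primitives converge uniformly on $[0,2T]$ to those obtained with $(q_\star,\bar\lambda)$. An integration by parts and Gronwall's inequality show that the monodromy matrices converge to $\Psi_\infty$. The requirements of Definition \ref{def1} are thus met for large $\nu$.

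\emph{Necessity.} Suppose that $Q(q_\star)\le1$ and that a sequence as in Definition \ref{def1} exists. The variational equations have uniformly bounded coefficients. By the Arzel\`a--Ascoli theorem, a subsequence of their transition matrices converges, uniformly on compact intervals, to a continuous function $\Psi(t)$. We have $\Psi(lT)=\Psi(T)^l$, and the spectral radius of $\Psi(T)$ is at most $\rho<1$.

Fix an initial condition in which only $\dot\xi(0)$ is non-zero, and apply Lemma \ref{lem2} with $\Gamma_0=\Gamma(q_\star)$. On each bounded interval the last term of \eqref{vir} tends to zero along the sequence. The limit trajectory therefore satisfies
$$
\xi(lT)^\top M\dot\xi(lT)\ge\int_0^T|\dot\xi|_M^2\,dt>0\qquad\text{for all }l\ge1 .
$$
The left-hand side tends to zero as $l\to\infty$, which is a contradiction.
\end{prf}

\subsection{Discussion}

\noindent{\bf R4} By Lemma \ref{lem1}, the condition $Q(q_\star)>1$ says that the transfer matrix \eqref{G} is not positive real. It can be checked with the Kalman--Yakubovich--Popov lemma. The inertia and the load enter only through Assumptions \ref{ass1} and \ref{ass3}.

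\noindent{\bf R5} The uniformity required in Definition \ref{def1} matters only in the borderline case $Q(q_\star)=1$. For $Q(q_\star)<1$, Proposition \ref{pro_ear} excludes every stable motion near $q_\star$.

\noindent{\bf R6} The circuit may be implemented in software. A PI current loop with gains $K_P,K_I>0$ adds $K_P+K_I/s$ to the impedance of a coil. By \eqref{rlc}, for a single magnet with such a loop, a precomputed signal can replace the demodulator and the position controller if and only if $K_IL(q_\star)>(R+K_P)^2$.

\noindent{\bf R7} Proposition \ref{pro_main} decides what is possible, and it makes no claim on performance. The waveform depends on the model, its period may be long, and the decay rate and the domain of attraction may be small. Unlike in \cite{COM,YI}, the flux alternates with full amplitude, so the voltage grows as the mechanical ripple is reduced. Being exponentially stable, the periodic solutions persist under sufficiently small smooth perturbations of the model, such as a small leakage, but we do not estimate this margin.

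%
\section{Examples}
\label{sec5}
%

\subsection{A rigid body with a single capacitor}

Consider separately fed magnets, only the first of which has a series capacitor. That is, $\Gamma_c$ is diagonal and
\begin{equation}
\label{one}
Z(s)=\diag\Big(R_1+\frac1{Cs},\,R_2,\dots,R_m\Big),\qquad R_j>0,\ C>0.
\end{equation}

\begin{proposition}\rm\label{pro_one}
Let Assumption \ref{ass1} hold, let $\Gamma_c$ be diagonal, and let $Z$ be given by \eqref{one}. Suppose that the graph defined by $d_j^\top M^{-1}d_k\neq0$ is connected. Then $q_\star$ is stabilizable by signal injection if and only if $L_{11}(q_\star)>R_1^2C$. \fin
\end{proposition}

\begin{prf}
The only non-zero entry of $\Xi$ is $\Xi_{11}$, which is given by \eqref{rlc}. Hence $Q^2=L_{11}/(R_1^2C)$, and Proposition \ref{pro_main} applies.
\end{prf}

In this example every $S\in\calS$ satisfies $\xi^\top S\xi\ge0$ on the hyperplane $d_1^\top\xi=0$. So, for $n\ge2$, no steady mixture of tones makes the slow model even statically stable. As an illustration, take a beam of mass $M_b$ and moment of inertia $I_b$, hanging from two magnets at distances $l_1$ and $l_2$ on either side of its center of mass. The graph is connected unless $I_b=M_bl_1l_2$. In that exceptional case the second magnet forms an independent system with $Q=0$, which cannot be stabilized.

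\subsection{Levitated ball: the exact capture range}

The benchmark system of \cite{YI} is \eqref{sys} with $n=m=1$. In terms of the air gap $\ell>0$,
\begin{equation}
\label{ball}
y=\frac{\ell}{k}\lambda,\qquad M\ddot\ell=Mg-\frac{\lambda^2}{2k},
\end{equation}
where $g$ is the gravity constant and $k>0$. Define the critical gap
$$
\ell_c:=k\sup_{\omega}\Xi(\omega).
$$
For a series capacitor, $\ell_c=k/(R^2C)$. This number also governs the non-local behavior.

\begin{proposition}\rm\label{pro_ball}
Consider the ball \eqref{ball}, with any circuit that satisfies Assumption \ref{ass2}.
\begin{itemize}
\item[(a)] A gap $\ell_\star>0$ is stabilizable by signal injection if and only if $\ell_\star<\ell_c$.
\end{itemize}
Let $0<\ell_-<\ell_+$, and consider the solutions with $\ell(0)\in[\ell_-,\ell_+]$ and $\dot\ell(0)=0$, $\lambda(0)=0$, $z(0)=0$.
\begin{itemize}
\item[(b)] Let $\ell_+-\ell_-<2\ell_c$, and take any of the stable periodic solutions given by (a). There is a single input under which all these solutions remain in $\ell>0$, and $(\ell,\dot\ell,\lambda)$ converges exponentially to one and the same time shift of the periodic solution.
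\item[(c)] Let $\ell_+-\ell_-\ge2\ell_c$. For every input, the distance between the two solutions starting at $\ell_-$ and $\ell_+$ is non-decreasing as long as both remain in $\ell>0$. \fin
\end{itemize}
\end{proposition}

\begin{prf}
Since $Q^2(\ell)=\ell_c/\ell$, claim (a) is a case of Proposition \ref{pro_main}.

For (c), let $\xi$ be the difference of the two gaps, with $\xi(0)=\ell_+-\ell_-$. Their midpoint exceeds $\xi/2$, because the smaller gap is positive. So initially it exceeds $\ell_c$. As long as it is at least $\ell_c$, Lemma \ref{lem2} with $\Gamma_0=\ell_c/k$ gives $\xi\dot\xi\ge0$. Then $\xi\ge2\ell_c$, and the midpoint cannot reach $\ell_c$. This proves (c).

For (b), let $(\ell^\circ,\lambda^\circ,z^\circ)$ be the periodic solution and $u^\circ$ its input, with time shifted so that $\dot\ell^\circ(0)=0$. It is enough to bring all the solutions, at a common time and without leaving $\ell>0$, arbitrarily close to the point
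\begin{equation}
\label{point}
(\ell,\dot\ell,\lambda,z)=(\ell^\circ(0),0,\lambda^\circ(0),0).
\end{equation}
Indeed, restart the clock at that time and apply $u^\circ(t)-C_ze^{A_zt}z^\circ(0)$. Then $(\ell,\lambda,z+e^{A_zt}z^\circ(0))$ solves \eqref{sys} with input $u^\circ$, and it starts close to the periodic solution. We reach \eqref{point} by successive approximations, each of them on a finite interval and uniform in $\ell(0)$.

\emph{Step 1: a first-order model.} Choose $\omega>0$ such that $b:=k\,\Xi(\omega)$ satisfies $2b>\ell_+-\ell_-$. Then $Y(\ii\omega)\neq0$, and $\re Y(\ii\omega)\ge r|Y(\ii\omega)|^2>0$. Put
$$
\varphi(\ell):=\frac1{(\ell-b)^2+[k\omega\re Y(\ii\omega)]^2},
$$
and consider the equation
\begin{equation}
\label{first}
\frac{d\ell}{d\sigma}=c(\sigma)-\mu^2(\sigma)\varphi(\ell),
\end{equation}
with controls $c$ and $\mu$. With $\mu=0$, translate $[\ell_-,\ell_+]$ into $(0,b+w)$, for some $w\in(0,b)$. Next take $\mu=1$ and $c=\varphi(b-w)$. The right-hand side is then positive on $(0,b-w)$ and negative on $(b-w,b+w)$, so the interval shrinks to the point $b-w$. Finally, translate it to $\ell^\circ(0)$. After smoothing the controls, all solutions of \eqref{first} stay in $\ell>0$ and end as close to $\ell^\circ(0)$ as we wish.

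\emph{Step 2: a second-order model.} By Tikhonov's theorem \cite[Theorem 11.1]{KHA}, the same holds, for small $\beta>0$, for
$$
\beta\frac{d^2\ell}{d\sigma^2}+\frac{d\ell}{d\sigma}=c-\mu^2\varphi(\ell),\qquad\frac{d\ell}{d\sigma}(0)=0 .
$$
The change of time $\tau=1-e^{-\sigma/\beta}$ removes the friction term. It gives, on an interval $[0,\tau_1]$ with $\tau_1<1$,
\begin{equation}
\label{second}
\frac{d^2\ell}{d\tau^2}=\hat c(\tau)-\hat\mu^2(\tau)\varphi(\ell),\qquad
\hat c:=\frac{\beta c}{(1-\tau)^2},\quad\hat\mu:=\frac{\sqrt\beta\,\mu}{1-\tau}.
\end{equation}

\emph{Step 3: realization.} On $[0,\tau_1/\varepsilon]$ apply
$$
u=\frac{d}{dt}\big[a(t)\sin\Omega t\big]+\varepsilon\kappa\,\hat\mu(\varepsilon t)\cos\omega t,
$$
with $a:=\sqrt{4kM[g-\varepsilon^2\hat c(\varepsilon t)]}$ and $\kappa^2:=4M/(k|Y(\ii\omega)|^2)$. Define $v:=\dot\ell/\varepsilon$ and $\zeta:=\col(\lambda-a\sin\Omega t,\,z)/\varepsilon$. For fixed $\varepsilon$ and $\Omega\to\infty$, first-order averaging \cite{SVM} yields
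$$
\dot\ell=\varepsilon v,\qquad
\dot v=\varepsilon\Big(\hat c-\frac{\zeta_1^2}{2kM}\Big),\qquad
\dot\zeta=\calA(\ell)\zeta+\kappa\hat\mu\cos(\omega t)\,\mathbf e_1 .
$$
While $(\ell,v)$ stays in a compact subset of $\{\ell>0\}$, the matrix $\calA(\ell)$ is Hurwitz and varies at rate $\calO(\varepsilon)$. The last equation is then uniformly exponentially stable \cite[Section 9.6]{KHA}. Hence $\zeta$ differs from the frozen sinusoidal response by $\calO(\varepsilon)$ and an exponentially decaying term. The frozen transfer function from the input to the flux is $Y/(\ell/k+sY)$, so for this response the mean of $\zeta_1^2$ is
$$
\tfrac12\kappa^2\hat\mu^2k^2|Y(\ii\omega)|^2\varphi(\ell)=2kM\hat\mu^2\varphi(\ell).
$$
Averaging once more, $(\ell,v)$ converges to the solution of \eqref{second} as $\varepsilon\to0$, and $\zeta$ stays bounded.

Thus, for $\varepsilon$ small and then $\Omega$ large, at the final time $\ell$ is close to $\ell^\circ(0)$, while $\dot\ell$, $z$ and $\lambda-a\sin\Omega t$ are close to zero. A short voltage pulse adds any prescribed constant to $\lambda$, with an arbitrarily small error in all the variables. This brings all the solutions close to \eqref{point}.
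\end{prf}

With the simulation data of \cite{YI}, namely $R=2.52\ \Omega$ and $k=6404.2\ \mu$H$\cdot$m, a gap of $5$ mm is stabilizable with any series capacitor smaller than $0.2$ F. By {\bf R2}, no waveform can stabilize it if the capacitor is replaced by a wire.

%
\section{Conclusions}
\label{sec6}
%

For leakage-free MagLev systems satisfying Assumptions \ref{ass1}--\ref{ass3}, one number decides whether the injected signal can do the work of a sensorless controller. If the quality factor is below one, nearby solutions separate whatever the waveform. If it is above one, a periodic waveform gives local exponential stability with arbitrarily small ripple. For the levitated ball, the critical gap at which the quality factor equals one also fixes the range of rest positions that can be captured.

The following questions remain open.
\begin{itemize}
\item With substantial leakage the body is in general unstable even at imposed flux, and weak bursts no longer suffice. Remark {\bf R3} still gives an obstruction, but we do not know the exact threshold.
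\item The converse uses reciprocity, and the fact that each coil has its own air gap. Non-reciprocal circuits, and magnetic circuits with more gaps than independent fluxes, are not covered.
\item The waveforms constructed here have been neither optimized nor tested. The best decay rate and robustness margin that are attainable with a given voltage remain to be determined.
\end{itemize}

\end{document}
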